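# The cost of the selection technique for the multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient method of Yao, Postolache and Zhu uses two projections per step, onto the remotest set of each family. We determine how many projections the selection costs. We consider consistent problems with $m\ge3$ sets, an operator of norm at most one and a starting point within distance $R$ of a solution. The relaxation parameter is fixed in $(0,4)$, and all constraints are to be met within a small distance $\varepsilon$. We construct planar problems on which every exact implementation of the method, even a randomized one, needs order $m$ projections per step and order $m(R/\varepsilon)^2$ in total. If the indices may be chosen by any randomized rule, and a convex combination of the iterates may be returned, then the optimal dimension-free cost has exact order $m(R/\varepsilon)^{2/3}+(R/\varepsilon)^2$. An explicit rule attains it with three projections per step on average. The same rule removes the logarithmic factors from the known bound for minimizing a maximum of Lipschitz convex functions over a bounded convex set.

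**Keywords:** multiple-sets split feasibility problem; selection technique; projection; lower bound; randomized algorithm

**Mathematics Subject Classifications:** 47J25; 90C25; 90C60; 68W20

## 1. Introduction

Many tasks in image reconstruction and treatment planning lead to the multiple-sets split feasibility problem (MSSFP) of Censor et al. [1]. Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. Given closed convex sets $C_1,\dots,C_s\subset H_1$ and $Q_1,\dots,Q_t\subset H_2$, one looks for a point of

$$\Omega=\Big\{x\in\bigcap_{i=1}^sC_i:\ Ax\in\bigcap_{j=1}^tQ_j\Big\}.\tag{1}$$

We assume that $\Omega\neq\emptyset$ and, after rescaling $A$ and the $Q_j$, that $\|A\|\le1$. Put $m=s+t$ and

$$d_i(x)=\operatorname{dist}(x,C_i),\qquad d_{s+j}(x)=\operatorname{dist}(Ax,Q_j),\qquad \operatorname{res}(x)=\max_{1\le i\le m}d_i(x).$$

A gradient step for the proximity function $\frac12\sum_i d_i^2$ involves all $m$ projections. Yao, Postolache and Zhu [2] keep one term from each family. Their step is

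$$\begin{gathered}z_n=P_{C_{i_n}}x_n,\qquad y_n=A^*(I-P_{Q_{j_n}})Ax_n,\\ x_{n+1}=x_n-\tau_n(x_n+y_n-z_n),\qquad \tau_n=\lambda_n\frac{\|x_n-z_n\|^2+\|y_n\|^2}{2\|x_n+y_n-z_n\|^2},\end{gathered}\tag{2}$$

where we put $x_{n+1}=x_n$ if the denominator vanishes. Their selection rule is

$$i_n\in\operatorname*{argmax}_{1\le i\le s}d_i(x_n),\qquad j_n\in\operatorname*{argmax}_{1\le j\le t}d_{s+j}(x_n).\tag{3}$$

Unless stated otherwise, we take $\lambda_n\equiv\lambda\in(0,4)$.

The advantage claimed in [2] is that an iteration requires only two projections. However, evaluating (3) directly requires all $m$ of them, a familiar drawback of remotest-set control [3, Section 5.4.2]. This observation does not settle the cost, because earlier projections carry information about the current distances. Moreover, the rule can be changed. One may accept a nearly remotest set [4], take the remotest set in a random sample [5], or sample from a fixed distribution [6].

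The purpose of this paper is to find out how cheap selection can be. Suppose that $\operatorname{dist}(x_1,\Omega)\le R$. Direct evaluation of (2)–(3) reaches residual $\varepsilon$ with $O(m(R/\varepsilon)^2)$ projections. For $m\ge3$ and small $\varepsilon/R$ we prove the following, with constants depending only on $\lambda$.

* No exact implementation of (2)–(3) improves this order, even in the plane (Theorem 3.1).
* If (3) may be replaced by any randomized rule, and a convex combination of the iterates may be returned, then the optimal dimension-free number of projections is
$$\Theta\big(m(R/\varepsilon)^{2/3}+(R/\varepsilon)^2\big)\tag{4}$$
(Theorems 3.2 and 3.3). For $m\ge(R/\varepsilon)^{4/3}$, this is optimal among all methods that access the sets through projections.

The closest earlier work concerns minimizing the maximum of $m$ Lipschitz convex functions. Carmon, Jambulapati, Jin and Sidford [7] discovered the exponent $2/3$ and obtained a lower bound of the form (4), whose second term is classical [8]. Asi et al. [9] matched it up to logarithmic factors, using accelerated proximal iterations, ball subproblems and multilevel Monte Carlo estimates. We show that adjusting the sampling probabilities of an unaccelerated method is enough, and that no logarithm is needed. To our knowledge, Corollary 3.1 is the first upper bound for that problem which is tight up to a constant.

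Several ideas are borrowed. Theorem 3.2(i) adapts the randomly labelled chain of [7] to projections, and Theorem 3.2(iii) adapts the adversary of Woodworth and Srebro [10]. Sampling violated constraints more often is the idea behind Clarkson's algorithm [11]; see also [12]. The potential in Lemma 2.2 is in the spirit of the polynomial potentials of Audibert and Bubeck [13] and the moving barriers of Batson, Spielman and Srivastava [14].

## 2. Preliminaries

Fix $s,t\ge1$ and $R>0$. Let $\mathcal P$ be the class of consistent problems (1), in arbitrary Hilbert spaces, with $\|A\|\le1$ and a starting point satisfying $\operatorname{dist}(x_1,\Omega)\le R$.

A *procedure* knows the spaces, $A$, $x_1$, $s$, $t$ and $R$. It learns about the sets by requesting the projection of any point onto any one of them, and finally returns a point. It may use randomness and unlimited memory and computation. Its *cost* is the largest number of projections that it requests.

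A *selection method* is a procedure that performs steps (2), with indices and parameters $\lambda_n\in(0,\lambda]$ of its choice, and returns a convex combination of the iterates. It pays for the two projections in each step and may request others.

**Lemma 2.1.** *Let $\|A\|\le1$, $\lambda_n=\lambda\in(0,4)$ and $\kappa=\lambda(4-\lambda)/8$. For any indices $i_n,j_n$ and any $z\in\Omega$,*

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\kappa\big(d_{i_n}(x_n)^2+d_{s+j_n}(x_n)^2\big).\tag{5}$$

**Proof.** Put $D=d_{i_n}(x_n)^2+d_{s+j_n}(x_n)^2$. For a closed convex set $C$ and $z\in C$ we have $\langle x-P_Cx,x-z\rangle\ge\|x-P_Cx\|^2$. Applying this in both spaces gives $\langle x_n+y_n-z_n,x_n-z\rangle\ge D$.

If $x_n+y_n-z_n=0$, then $D=0$ and (5) holds. Otherwise $\tau_n\ge\lambda/4$ and $\|x_n-z_n\|^2+\|y_n\|^2\le D$. Hence
$$\|x_{n+1}-z\|^2-\|x_n-z\|^2\le-2\tau_nD+\tfrac{\lambda}{2}\tau_nD\le-\kappa D.\qquad\blacksquare$$

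Under rule (3), summation of (5) yields

$$\min_{k\le n}\operatorname{res}(x_k)\le R/\sqrt{\kappa n}.\tag{6}$$

The normalization of $A$ is not stated in [2], but inequality (15) there uses it. Some such condition is necessary: for $C_1=\mathbb R$, $Q_1=\{0\}$, $A=2I$ and $\lambda=2$, step (2) gives $x_{n+1}=-3x_n$.

The next lemma is the basis of the upper bound. For positive numbers $\sigma_1,\dots,\sigma_m$, define a probability vector by

$$\pi_i(\sigma)=\frac12\left(\frac{\sigma_i^{-2}}{\sum_l\sigma_l^{-2}}+\frac{\sigma_i^{-3}}{\sum_l\sigma_l^{-3}}\right).\tag{7}$$

**Lemma 2.2.** *Suppose that $\sigma_i>0$ and $\sum_i\sigma_i^{-2}\le1/81$. Let $v_i\ge0$ satisfy $\sum_i\pi_i(\sigma)v_i^2=1$. Then the numbers $\sigma_i^+=\sigma_i+2-v_i$ are positive, and $\sum_i(\sigma_i^+)^{-2}\le\sum_i\sigma_i^{-2}$.*

**Proof.** We have $\sigma_i\ge9$. The first term of (7) gives $\pi_i\ge81/(2\sigma_i^2)$, so $v_i/\sigma_i\le\sqrt2/9<1/6$. Thus $\theta_i=(2-v_i)/\sigma_i>-1/6$ and $\sigma_i^+=\sigma_i(1+\theta_i)>0$. For $\theta\ge-1/6$,

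$$(1+\theta)^{-2}=1-2\theta+\frac{3+2\theta}{(1+\theta)^2}\,\theta^2\le1-2\theta+4\theta^2.$$

Since $4/\sigma_i\le1/2$, it follows that

$$(\sigma_i^+)^{-2}-\sigma_i^{-2}\le\sigma_i^{-3}\Big(-2(2-v_i)+\tfrac12(2-v_i)^2\Big)=\sigma_i^{-3}\Big(\tfrac12v_i^2-2\Big).$$

The second term of (7) gives $\sum_i\sigma_i^{-3}v_i^2\le2\sum_i\sigma_i^{-3}$. Summing over $i$ proves the claim. ∎

All our lower bounds use the following arrangement. Let $m\ge3$ and

$$r=\lfloor\max\{s,t\}/2\rfloor\ge m/6.$$

We take $H_1=H_2$ Euclidean and $A=I$. Sets $D_1,\dots,D_{2r}$ are placed in a family of maximal size, and every remaining set is the whole space. When $D_i$ is selected, (2) becomes

$$x_{n+1}=x_n+\tfrac{\lambda_n}{2}(P_{D_i}x_n-x_n).\tag{8}$$

**Lemma 2.3.** *Let $B_0,B_1$ be closed convex sets, with subscripts read modulo 2. Let $w_1,\dots,w_T$ be independent random variables with finitely many values. Let $G_k$ be a closed half-space determined by $w_1,\dots,w_k$, and let $S$ be a Borel set determined by $w_1,\dots,w_T$. Put $\rho=1/(10rT^2)$, and suppose that for every point $p$,*

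$$\begin{aligned}\mathbb P(p\in B_k\setminus G_k\mid w_1,\dots,w_{k-2})&\le\rho\qquad(2\le k\le T),\\ \mathbb P(p\in S\mid w_1,\dots,w_{T-1})&\le\rho.\end{aligned}\tag{9}$$

*Choose labels $\ell_k$ uniformly from $\{1\le i\le2r:i\equiv k\pmod 2\}$, independently of each other and of the $w$'s. Assume that the sets*

$$D_i=B_i\cap\bigcap_{k:\,\ell_k=i}G_k$$

*always have a common point. Then a procedure of cost at most $rT/16$ returns a point of $S$ with probability less than $1/2$.*

**Proof.** By conditioning on its random choices, we may assume that the procedure is deterministic and makes at most $n\le rT/16$ requests.

We run it with simulated answers, cutting it off with an arbitrary output if it asks for more than $n$. The simulation keeps a counter $j$, initially zero. When $P_{D_i}y$ is requested, it first increases $j$ by one if $j<T$ and $i=\ell_{j+1}$. It then returns the projection $p$ of $y$ onto

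$$B_i\cap\bigcap_{k\le j:\,\ell_k=i}G_k.$$

Consecutive labels have different parities. Hence, after the update, either $j=T$ or $\ell_{j+1}\neq i$. Therefore $p$ is the true answer unless $p\in B_k\setminus G_k$ for some $k\ge j+2$.

The simulation reads $w_k$ only when the counter reaches $k$. Conditionally on the labels and on everything read so far, the unread variables keep their original distribution. By (9), each answer is wrong with probability at most $T\rho$. Likewise, the probability that the simulation ends with $j<T$ and an output in $S$ is at most $\rho$.

It remains to estimate the probability that the counter reaches $T$. Fix all the $w$'s and $\ell_1,\dots,\ell_{k-1}$. This determines the run until the counter reaches $k-1$. From then on, the requests follow a fixed sequence until one of them has index $\ell_k$. So the probability that the counter passes from $k-1$ to $k$ within $a$ requests is at most $a/r$.

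If the counter reaches $T$, then at least $T/2$ of these passages take at most $a=2n/T$ requests. By Markov's inequality, this has probability at most $4n/(rT)\le1/4$. The true run therefore returns a point of $S$ with probability at most $1/4+(nT+1)\rho<1/2$. ∎

## 3. Main results

We first show that rule (3) costs a fixed fraction of all $m$ projections per step, however it is implemented.

**Theorem 3.1.** *For each $\lambda\in(0,4)$ there are $c>0$ and $T_0$, depending only on $\lambda$, with the following property. For $m\ge3$ and every integer $T\ge T_0$, there is a finite family of problems in $\mathcal P$, with $H_1=H_2=\mathbb R^2$, $A=I$ and a common starting point, such that:*

(i) *on each problem, (2)–(3) with $\lambda_n\equiv\lambda$ determines $x_1,\dots,x_{T+1}$ uniquely, and every convex combination of these points has residual greater than $cR/\sqrt T$;*

(ii) *a procedure that returns $x_{T+1}$ with probability at least $1/2$ on each problem has cost greater than $mT/96$.*

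**Proof.** By scaling, let $R=1$. Put $\mu=\lambda/2\in(0,2)$. The sets will be copies of two discs with small caps removed. Each cap makes one copy the remotest, and its shape determines the location of the next cap.

*Step 1: a slow orbit.* Set

$$q=1-1/T,\qquad \nu=(1-\mu)/q,\qquad \gamma=(q-\nu)/\mu.$$

Then $1-\gamma=(1+\nu)/(\mu T)$, and $\nu\to1-\mu\in(-1,1)$ as $T\to\infty$. Hence $|\nu|<\gamma<1$ for large $T$.

Take unit vectors $e_0,e_1$ with $\langle e_0,e_1\rangle=-\gamma$, reading their subscripts modulo 2. Put

$$E_k=\{x:\langle e_k,x\rangle\le0\},\qquad \psi(x)=\tfrac12\langle e_0+e_1,x\rangle,\qquad h=\tfrac12\sqrt{1-\gamma}.$$

Define $a_k\in\mathbb R^2$ by $\langle e_k,a_k\rangle=hq^{k-1}$ and $\langle e_{k+1},a_k\rangle=\nu hq^{k-1}$. Let $b_k=P_{E_k}a_k=a_k-hq^{k-1}e_k$. Taking inner products with $e_0$ and $e_1$ shows that $a_{k+1}=a_k+\mu(b_k-a_k)$. Also,

$$\|a_1\|^2=\frac{h^2(1+\nu^2+2\gamma\nu)}{1-\gamma^2}\le1,\quad \psi(a_k)=\frac{1+\nu}{2}hq^{k-1},\quad \psi(b_k)=\frac{\gamma+\nu}{2}hq^{k-1}.$$

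Since $q^T\ge1/4$, there is $c=c(\lambda)>0$ such that, for large $T$ and all $k\le T+1$,

$$\operatorname{dist}(a_k,E_k)>\operatorname{dist}(a_k,E_{k+1}),\qquad \psi(a_k)>c/\sqrt T.\tag{10}$$

Moreover, $0,b_1,\dots,b_{T+1}$ are distinct, because $\psi$ takes distinct values at them.

Let $B_k\subset E_k$ be the closed disc with centre $-Me_k$ and radius $M$. Keep $a_1$, and redefine $b_k=P_{B_k}a_k$ and $a_{k+1}=a_k+\mu(b_k-a_k)$. As $M\to\infty$, the nonexpansive maps $P_{B_k}$ converge pointwise to $P_{E_k}$. We may therefore fix $M$ so that the distinctness and (10) persist, with the discs in place of the half-planes.

Let $V_k$ and $W_k$ be the open discs of radius $\delta$ about $b_k$ and $a_k$, respectively. Choose $\delta>0$ so small that the $V_k$ are disjoint, none contains $0$, and

$$\operatorname{dist}(x,B_k)>\operatorname{dist}(x,B_{k+1})+2\delta,\qquad \psi(x)>c/\sqrt T\qquad(x\in W_k).\tag{11}$$

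By nonexpansiveness, $P_{B_k}$ maps $W_k$ into $V_k$, and for $k\le T$ the map $I+\mu(P_{B_k}-I)$ sends $W_k$ into $W_{k+1}$.

*Step 2: a tree of caps.* Let $K=10rT^2$. For $k\le T+1$ and each word $\omega$ of length $k-1$ over $\{1,\dots,K\}$, we construct a point $x(\omega)\in W_k$. For each $k$, the projections $P_{B_k}x(\omega)$ will be distinct. Start with $x(\emptyset)=a_1$.

Suppose that this has been done for length $k-1$, where $k\le T$. Choose disjoint open discs $U(\omega)\subset V_k$ about the points $P_{B_k}x(\omega)$. If $p\in\operatorname{int}B_k$ is close enough to $P_{B_k}x(\omega)$, then

$$p\in U(\omega),\qquad x':=x(\omega)+\mu(p-x(\omega))\in W_{k+1},\qquad B_k\setminus G\subset U(\omega),$$

where $G=\{y:\langle x(\omega)-p,y-p\rangle\le0\}$. The last inclusion follows by continuity: for $p=P_{B_k}x(\omega)$, the function defining $G$ is strictly negative on the compact set $B_k\setminus U(\omega)$.

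The admissible points $x'$ fill a nonempty open set outside $B_{k+1}$. Finitely many rays cannot cover this set, so $P_{B_{k+1}}x'$ takes infinitely many values. We can thus choose $K$ admissible points $p$ for each $\omega$ so that all the resulting projections onto $B_{k+1}$ are distinct. Denote the corresponding $p,G,x'$ by $p(\omega,w)$, $G(\omega,w)$, $x(\omega,w)$, for $1\le w\le K$. This completes the induction.

*Step 3: the problems and their orbits.* Let $w_1,\dots,w_T$ be independent and uniform on $\{1,\dots,K\}$. Put $G_k=G(w_1,\dots,w_k)$ and $p_k=p(w_1,\dots,w_k)$. Form the sets $D_i$ of Lemma 2.3, and take $x_1=a_1$.

The cap $B_k\setminus G_k$ lies in $V_k$. Hence $0$ belongs to every $D_i$, and the problem is in $\mathcal P$. Also $p_k\in D_i$ whenever $i\equiv k\pmod 2$. In particular, every point of $B_i$ is within $2\delta$ of $D_i$.

Suppose that $x_k=x(w_1,\dots,w_{k-1})$, where $k\le T$. There are three cases.

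* If $i=\ell_k$, then $P_{D_i}x_k=p_k$, because $p_k=P_{G_k}x_k\in D_i\subset G_k$. Since $p_k\in\operatorname{int}B_k$, the distance to $D_i$ exceeds $\operatorname{dist}(x_k,B_k)$.
* If $i\equiv k\pmod2$ and $i\ne\ell_k$, then $P_{B_k}x_k\in V_k$ belongs to $D_i$. The distance to $D_i$ equals $\operatorname{dist}(x_k,B_k)$.
* If $i\not\equiv k\pmod2$, then (11) shows that the distance to $D_i$ is less than $\operatorname{dist}(x_k,B_k)$.

So (3) selects $D_{\ell_k}$, and (8) gives $x_{k+1}=x(w_1,\dots,w_k)$. Since $D_i\subset E_i$, we have $\operatorname{res}\ge\psi$ everywhere. Now (11) and the linearity of $\psi$ prove (i).

Finally, let $S=\{x(w_1,\dots,w_T)\}$. A fixed point $p$ lies in at most one $U(\omega)$ with $\omega$ of a given length, and equals at most one $x(\omega)$ with $\omega$ of length $T$. Hence (9) holds with $\rho=1/K$. By Lemma 2.3, the cost in (ii) exceeds $rT/16\ge mT/96$. ∎

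Taking $T=\lfloor(cR/\varepsilon)^2\rfloor$ for small $\varepsilon/R$, we see that computing the orbit of (2)–(3) until residual $\varepsilon$ is reached takes $\Omega(m(R/\varepsilon)^2)$ projections. By (6), direct evaluation is therefore optimal up to a constant.

Next we bound what can be gained by changing the rule.

**Theorem 3.2.** *Let $m\ge3$ and $0<\varepsilon\le R/3$. Suppose that, on every problem in $\mathcal P$, a procedure returns a point of residual at most $\varepsilon$ with probability at least $1/2$.*

(i) *Its cost is at least $\frac{m}{400}(R/\varepsilon)^{2/3}$.*

(ii) *If it is a selection method, its cost is also at least $\frac{4-\lambda}{16\lambda}(R/\varepsilon)^2$.*

(iii) *If it is deterministic and $m\ge8$, its cost is at least $\frac{m}{108}R/\varepsilon$.*

**Proof.** Let $R=1$.

(i) Put $T=\lfloor(3\varepsilon)^{-2/3}\rfloor\ge1$. Let $B_0=B_1$ be the unit ball of $\mathbb R^{T\times K}$, and let $x_1=0$. Take $w_1,\dots,w_T$ independent and uniform on $\{1,\dots,K\}$. Write $\xi_k(x)$ for the coordinate $(k,w_k)$ of $x$, put $\xi_0\equiv3T\varepsilon$, and define

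$$G_k=\{x:\xi_{k-1}(x)-\xi_k(x)\le\varepsilon\},\qquad S=\{x:\|x\|\le2,\ \xi_T(x)>\varepsilon/2\}.$$

Form the sets $D_i$ of Lemma 2.3. The point with $\xi_1=\dots=\xi_T=3T\varepsilon$ and all other coordinates zero has norm $3T^{3/2}\varepsilon\le1$. It is a solution, so the problem is in $\mathcal P$.

If $\operatorname{res}(x)\le\varepsilon$, then $\|x\|\le2$ and $\xi_{k-1}(x)-\xi_k(x)\le(1+\sqrt2)\varepsilon$ for all $k$. Thus $\xi_T(x)\ge(2-\sqrt2)T\varepsilon$, and $x\in S$.

A point of norm at most 2 has at most $16/\varepsilon^2$ coordinates of modulus greater than $\varepsilon/2$. If $k\ge2$ and $p\notin G_k$, then $|\xi_{k-1}(p)|$ or $|\xi_k(p)|$ exceeds $\varepsilon/2$. Both probabilities in (9) are therefore at most $32/(K\varepsilon^2)$. For large $K$, Lemma 2.3 shows that the cost exceeds
$$mT/96\ge m(3\varepsilon)^{-2/3}/192\ge m\varepsilon^{-2/3}/400.$$

(ii) Let $D_1,D_2\subset\mathbb R^2$ be the half-planes with $0$ on their boundaries and outer unit normals $(2\varepsilon,\pm\sqrt{1-4\varepsilon^2})$. Let all other sets be $\mathbb R^2$, and let $x_1=(1,0)$.

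The residual of a point is at least $2\varepsilon$ times its first coordinate. So a successful run has an iterate $x_{n+1}$ with first coordinate at most $1/2$.

A step of length $h_k$ lowers the first coordinate by $2\varepsilon h_k$. By (8), it lowers the squared norm by $(4-\lambda_k)h_k^2/\lambda_k$. Hence $\sum_k h_k^2\le\lambda/(4-\lambda)$, and

$$\frac12\le2\varepsilon\sum_{k\le n}h_k\le2\varepsilon\sqrt{\frac{n\lambda}{4-\lambda}}.$$

This gives the asserted bound already for the number of steps.

(iii) Here $r\ge2$. Put $b=\lfloor r/2\rfloor\ge m/18$ and $T=\lfloor1/(3\varepsilon)\rfloor\ge1/(6\varepsilon)$. Suppose that the cost is at most $bT$. Work in dimension $bT+T+1$ with $x_1=0$, and divide the requests into $T$ successive stages of at most $b$ requests each.

At the end of stage $k$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all points submitted so far. Choose $e_T$ orthogonal to the output as well. Put $\xi_k=\langle e_k,\cdot\rangle$ and $\xi_0\equiv T^{-1/2}$. Impose the constraint $\xi_{k-1}\le\xi_k$ on every $D_i$ with $i\equiv k\pmod2$ that was not queried in stage $k$. There are at least $r/2$ such sets.

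Each request is answered using the constraints imposed so far. An answer in stage $k$ is orthogonal to $e_k,\dots,e_T$, so it satisfies the constraints numbered $k+1,\dots,T$. Constraint $k$ is not imposed on the queried set. Hence every answer is correct for the final sets. These sets contain the unit vector $T^{-1/2}\sum_ke_k$.

The constraints of any one set have orthogonal normals, and the output $x$ has $\xi_T(x)=0$. Therefore

$$2r\operatorname{res}(x)^2\ge\sum_{i=1}^{2r}\operatorname{dist}(x,D_i)^2\ge\frac r4\sum_{k=1}^T\big(\xi_{k-1}(x)-\xi_k(x)\big)_+^2\ge\frac{r}{4T^2}.$$

Thus $\operatorname{res}(x)>1/(3T)\ge\varepsilon$, a contradiction. ∎

We now give a rule that attains the bounds (i) and (ii). It keeps one score for each set and favours sets with low scores.

**Algorithm 3.1.** Take $x_1\in H_1$, $\lambda\in(0,4)$ and $\sigma_1=\dots=\sigma_m=9\sqrt m$. In round $k=1,2,\dots$, let $\pi=\pi(\sigma)$ be given by (7) and proceed as follows.

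1. Perform step (2) with $\lambda_n=\lambda$ for $n=(k-1)m+1,\dots,km$. Each time, draw $i_n$ afresh with probabilities proportional to $\pi_1,\dots,\pi_s$, and $j_n$ with probabilities proportional to $\pi_{s+1},\dots,\pi_m$.

2. Draw $u_k$ uniformly from $x_{(k-1)m+1},\dots,x_{km}$. Compute all the distances $d_i(u_k)$ and
$$g_k=\Big(\sum_{i=1}^m\pi_i\,d_i(u_k)^2\Big)^{1/2}.$$
If $g_k=0$, then $u_k\in\Omega$. In that case stop, and put $\bar x_T=u_k$ for all $T\ge k$.

3. Otherwise replace each $\sigma_i$ by $\sigma_i+2-d_i(u_k)/g_k$, and set
$$\bar x_k=\frac{\sum_{l\le k}u_l/g_l}{\sum_{l\le k}1/g_l}.$$

**Remark 3.1.** By Lemma 2.2 with $v_i=d_i(u_k)/g_k$, the scores remain positive and satisfy $\sum_i\sigma_i^{-2}\le1/81$. So the algorithm is well defined. A round consists of $m$ steps and uses $3m$ projections. The algorithm stores $O(m)$ numbers and a bounded number of vectors, and it needs neither $R$ nor $\varepsilon$.

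**Theorem 3.3.** *Apply Algorithm 3.1 to a problem in $\mathcal P$, and let $\kappa=\lambda(4-\lambda)/8$. For every $T\ge1$, with $n=mT$,*

$$\big(\mathbb E\operatorname{res}(\bar x_T)^2\big)^{1/2}\le\frac{R}{\sqrt\kappa}\left(\frac2{\sqrt n}+9\Big(\frac mn\Big)^{3/2}\right).\tag{12}$$

*Moreover, almost surely $\{\bar x_T\}$ converges weakly to a point of $\Omega$.*

**Proof.** Put $g_k=0$ for rounds that are not performed. Suppose first that the algorithm does not stop in the first $T$ rounds. Since the scores stay positive,

$$\sum_{k\le T}\frac{d_i(u_k)}{g_k}\le9\sqrt m+2T\qquad(1\le i\le m).$$

Each $d_i$ is convex, and a harmonic mean is at most the corresponding quadratic mean. Hence

$$\operatorname{res}(\bar x_T)\le\frac{9\sqrt m+2T}{\sum_{k\le T}1/g_k}\le\frac{9\sqrt m+2T}{T^{3/2}}\Big(\sum_{k\le T}g_k^2\Big)^{1/2}.\tag{13}$$

If the algorithm has stopped, the residual is zero and is still bounded by the last expression.

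Let $z=P_\Omega x_1$. In each step, the set numbered $i$ is selected with probability at least $\pi_i$. Writing $\mathbb E_n$ for expectation conditional on everything before step $n$, we obtain from Lemma 2.1 that

$$\kappa\sum_i\pi_i\,d_i(x_n)^2\le\|x_n-z\|^2-\mathbb E_n\|x_{n+1}-z\|^2.\tag{14}$$

The vector $\pi$ is constant during a round, and $u_k$ is drawn uniformly from its $m$ iterates. Conditionally on everything before this draw, the expectation of $g_k^2$ is therefore the average of $\sum_i\pi_id_i(x_n)^2$ over the round. Summing (14) over the steps performed and taking expectations gives

$$\mathbb E\sum_{k\ge1}g_k^2\le\frac{R^2}{\kappa m}.\tag{15}$$

Now (13) and (15) imply (12).

For the last assertion, we need only consider runs that never stop. By (15), $\sum_kg_k^2<\infty$ almost surely. Then $\sum_k1/g_k=\infty$, and (13) gives $\operatorname{res}(\bar x_T)\to0$.

We finish with the standard ergodic form of Opial's argument. By (5), $\{\bar x_T\}$ is bounded. Its weak cluster points lie in $\Omega$, because $\operatorname{res}$ is convex and continuous. Let $z',z''$ be two of them. By (5), both $\|x_n-z'\|$ and $\|x_n-z''\|$ converge, so $\langle x_n,z'-z''\rangle$ converges. The weighted means $\langle\bar x_T,z'-z''\rangle$ have the same limit. Thus $\langle z',z'-z''\rangle=\langle z'',z'-z''\rangle$, which gives $z'=z''$. ∎

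**Remark 3.2.** For

$$T=\left\lceil\Big(\frac{36R}{\sqrt\kappa\,\varepsilon}\Big)^{2/3}+\frac{64R^2}{\kappa m\varepsilon^2}\right\rceil,$$

the right side of (12) is at most $\varepsilon/2$. So $\operatorname{res}(\bar x_T)\le\varepsilon$ with probability at least $3/4$, at cost at most $3mT$. Together with Theorem 3.2(i)–(ii), this proves (4) for $m\ge3$ and $\varepsilon\le R/3$.

Once $n\ge m^{3/2}$, the estimate (12) is within a constant factor of the guarantee (6) for the remotest-set rule. It takes $3n$ projections instead of $mn$.

The proof of (12) used only (14) and the fact that the $d_i$ are nonnegative and convex. This gives the following application.

**Corollary 3.1.** *Let $f_1,\dots,f_m$ be convex $L$-Lipschitz functions on a Hilbert space, and let $F=\max_if_i$. Let $X$ be a closed convex set with a known projection, contained in the ball of radius $R$ about a given $x_1\in X$. Given $L$, $R$ and $0<\varepsilon\le LR$, a randomized method finds, with probability at least $9/10$, a point $x\in X$ with $F(x)\le\min_XF+\varepsilon$. It uses*

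$$O\big(m(LR/\varepsilon)^{2/3}+(LR/\varepsilon)^2\big)\tag{16}$$

*evaluations of individual functions and subgradients, with an absolute constant.*

**Proof.** Let $z$ minimize $F$ on $X$, and put $F^*=F(z)$. For a level $\alpha$, run Algorithm 3.1 with $d_i=(f_i-\alpha)_+/L$ and the following step in place of (2). Draw one index $i$ from $\pi$, take $h\in\partial f_i(x_n)$, and put

$$x_{n+1}=P_X\big(x_n-d_i(x_n)h/L\big).$$

If $\alpha\ge F^*$, the subgradient inequality and $\|h\|\le L$ give $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-d_i(x_n)^2$. So (14) holds with $\kappa=1$.

Let $0<\eta\le LR$. As in Remark 3.2, a run with $O(m(LR/\eta)^{2/3}+(LR/\eta)^2)$ evaluations returns a point $x\in X$ together with $F(x)$. If $\alpha\ge F^*$, then $F(x)\le\alpha+\eta$ with probability at least $3/4$.

Put $\Delta_j=(2/3)^jLR$, and let $J\ge0$ be the least integer with $\Delta_J\le\varepsilon$. Let $U_j$ be the best value found before stage $j$, so that $U_0=F(x_1)\le F^*+\Delta_0$. At stage $j=0,\dots,J-1$, make $J-j+1$ independent runs with $\alpha=U_j-2\Delta_j/3$ and $\eta=\Delta_j/3$.

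Suppose that $U_j\le F^*+\Delta_j$. If $\alpha<F^*$, then already $U_j<F^*+\Delta_{j+1}$. Otherwise, with probability at least $1-4^{-(J-j+1)}$,
$$U_{j+1}\le U_j-\Delta_j/3\le F^*+\Delta_{j+1}.$$
The total failure probability is at most $\sum_{l\ge2}4^{-l}=1/12$.

Finally, $\Delta_j>(3/2)^{J-j-1}\varepsilon$ for $j<J$. Stage $j$ therefore costs at most an absolute constant times $(J-j+1)(2/3)^{2(J-j)/3}$ times the expression in (16). These factors have a bounded sum. ∎

For a ball $X$ in sufficiently high dimension and small $\varepsilon/(LR)$, every randomized first-order method needs a number of evaluations of the order (16) [7, 8]. So Corollary 3.1 is optimal up to a constant.

## 4. Concluding remarks

For consistent problems with $\|A\|\le1$ and a fixed $\lambda\in(0,4)$, the exact selection rule of [2] costs order $m$ projections per step in the worst case, even in the plane. With adaptive random selection and averaging, the same gradient step reaches the optimal order (4) using three projections per step on average. By Theorem 3.2(iii), no deterministic procedure can match this when $R/\varepsilon$ is large and $m$ is much larger than $R/\varepsilon$.

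The results have three limits. Theorem 3.1 relies on very small differences between distances, so it does not cover rules that accept a nearly remotest set. Theorem 3.3 controls a weighted mean of the iterates and makes no claim about the last iterate. Finally, we have not determined the optimal cost of deterministic selection methods. For $m\ge8$ it lies between the orders $mR/\varepsilon+(R/\varepsilon)^2$ and $m(R/\varepsilon)^2$.
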